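# On generalized hitting set with small sets and adaptive sliding-scale proofs of length $2^{n/\mathrm{polylog}\,n}$

Claude

*Autonomous unpublished manuscript*

**Abstract** We prove that for every constant $a$, 3SAT with $n$ clauses has a probabilistically checkable proof with twelve queries, made in two adaptive rounds, in which the random string and the answers have length $\ell=O(n/(\log n)^a)$ and the error is $2^{-\Omega(\ell)}$. This is the trade-off of the sliding scale conjecture, for an adaptive verifier and a mildly subexponential proof. As an application, Generalized Hitting Set with sets of size at most twelve and Max-CSP of arity twelve cannot be approximated in polynomial time within some fixed power of the input length, unless 3SAT is solvable in time $2^{O(n/(\log n)^a)}$ for every $a$.

**Keywords** Minimum submodular cover · Submodular cost · Sliding scale conjecture · Hardness of approximation

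## 1 Introduction

We study the following covering problem, in which $r$ is a constant:

> $r$-GENERALIZED HITTING SET ($r$-GHS): The input is a finite set $E$ and nonempty collections $\mathcal C_1,\mathcal C_2,\ldots$ of subsets of $E$, each subset having at most $r$ elements. Find a smallest $E'\subseteq E$ that includes a member of every collection.

Du et al. [1] put $\mathcal C=\bigcup_i\mathcal C_i$ and wrote the problem as

$$\min\{c(\mathcal A)\mid f(\mathcal A)=f(\mathcal C),\ \mathcal A\subseteq\mathcal C\},$$

where $f(\mathcal A)$ counts the collections that meet $\mathcal A$ and $c(\mathcal A)$ is the size of the union of $\mathcal A$. This is a minimum submodular cover with submodular cost, so the greedy algorithm of Wan et al. [2] applies. Its ratio contains a factor $\chi$ that measures how much the optimal sets overlap. Du et al. bounded $\chi$ by a constant for the instances of 3-GHS that arise from routing in unit disk graphs.

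In general $\chi$ can be a power of the input length $N$, and the ratios of later algorithms [3, 4] are also powers of $N$. Is this necessary? When sets are unrestricted, approximation within $2^{(\log N)^{1-o(1)}}$ is NP-hard [5]. The polynomial lower bound in [4] rests on an average-case conjecture. For constant $r$, we know of no polynomial lower bound from a worst-case assumption.

The obstacle is a question about probabilistically checkable proofs:

> VERIFIER OF SCALE $\ell$: A polynomial-time algorithm receives a 3SAT formula with $n$ clauses. It draws a string uniformly from a set of at most $2^\ell$ strings and reads some $\ell$-bit entries of a proof. A satisfiable formula must have a proof that is always accepted. The *error* is the largest probability of accepting an unsatisfiable formula.

The sliding scale conjecture of Bellare et al. [6] asks for a constant number of queries and error $2^{-\kappa\ell}$, with $\kappa>0$ constant, at scale $\ell=\Theta(\log n)$. At scale $\Theta(n)$ this is trivial, because one entry can hold the assignment. To our knowledge it has not been achieved at any scale between $\log n$ and $o(n)$.

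At logarithmic scale, a constant number of queries gives error $2^{-\ell^{1-\varepsilon}}$ [7], and $(\log\log n)^{O(1)}$ queries give error $2^{-\Omega(\ell)}$ [8]. Parallel repetition [9] gives $\kappa=\Theta(1/\log n)$. The closest work is that of Dinur [10], who also uses nearly linear scales. She starts from a gap instance and needs only two queries, but her $\kappa$ decreases like $1/\log(n/\ell)$.

We obtain a constant $\kappa=\kappa(a)$ at scale $O(n/(\log n)^a)$ for every $a$, with twelve queries in two adaptive rounds (Theorem 6). This result is unconditional. It gives polynomial hardness of approximation for 12-GHS and for Max-CSP of arity twelve (Theorem 8) under the following worst-case hypothesis:

> (H) For some constant $a$, no deterministic algorithm solves 3SAT with $n$ clauses in time $2^{O(n/(\log n)^a)}$.

Hypothesis (H) is strong. It implies the Almost-Exponential Time Hypothesis of [11]. It is consistent with the algorithm of running time $2^{O(n\log\log n/\sqrt{\log n})}$ that recently refuted the Exponential Time Hypothesis (see [11]).

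The main step replaces a long answer by a short one. A list of $m$ words from a dictionary of size at most $m$ may need $m\log m$ bits, but after sorting it needs only $2m$ bits. We let the proof commit to the sorting permutation through a pair of strings much shorter than the permutation itself. Sorting is a familiar device in lookup arguments [12]. Our analysis uses a compression argument in the style of [13] and a dictatorship argument in the style of [14]. The long answers come from a low-degree test as in [15], analyzed by the entropy method of [9].

The commitment is studied in Sect. 2 and the long answers in Sect. 3. They are combined in Sect. 4. Section 5 contains the application, and Sect. 6 concludes. We write $\log$ for $\log_2$ and $[m]$ for $\{1,\ldots,m\}$.

## 2 Testing a hidden permutation

Let $K$ be a set of $k$ positions. We identify subsets of $K$ with vectors in $\mathbb F_2^K$, so $|T|$ is the Hamming weight. For a string $U$ indexed by $K$, its restriction to $T$ is $U_T$. Fix $0<\eta<1$ and put $\Sigma=\mathbb F_2^{\lceil4/\eta\rceil}$.

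A *restriction table* $\Pi$ maps every pair $(T,u)$ with $T\subseteq K$ and $u\in\Sigma^T$ to a pair $(S,v)$ of the same form. For $U,V\in\Sigma^K$, we say that $(U,V)$ *opens $T$ as $S$* if

$$\Pi(T,U_T)=(S,V_S)\quad\text{and}\quad\Pi(T^c,U_{T^c})=(S^c,V_{S^c}).$$

In the intended use, $V=U\circ\pi$ and $S=T\circ\pi$ for a permutation $\pi$ of $K$.

**Lemma 1** *Every restriction table has a set of bad strings $V$, of density at most $2^{-k}$, with the following property. If $V$ is not bad, $j\in\{2,3\}$, and $(U,V)$ opens $T_1,\ldots,T_j$ as $S_1,\ldots,S_j$, then*

$$\big|\,|S_1+\cdots+S_j|-|T_1+\cdots+T_j|\,\big|\le4\eta k.\tag{1}$$

*Proof* Call $V$ bad if there are $U$ and sets $T_i,S_i$ with $\Pi(T_i,U_{T_i})=(S_i,V_{S_i})$ for $i=1,2,3$ and

$$|S_1\cup S_2\cup S_3|>|T_1\cup T_2\cup T_3|+\eta k.$$

Such a $V$ is determined by the sets $T_i$, the symbols of $U$ on their union, and the symbols of $V$ outside $S_1\cup S_2\cup S_3$. Hence the bad strings have density at most $8^k|\Sigma|^{-\eta k}\le2^{-k}$.

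Suppose $V$ is not bad. If $T$ is opened as $S$, then $T^c$ is opened as $S^c$. Each cell of the Venn diagram of $S_1,\ldots,S_j$ is the complement of a union of $j$ sets of the form $S_i$ or $S_i^c$. Its size is therefore at least that of the corresponding cell for $T_1,\ldots,T_j$, minus $\eta k$. Summing over the cells of odd parity gives one side of (1). Summing over those of even parity gives the other. □

The next lemma applies even when only an exponentially small fraction of all sets can be opened.

**Lemma 2** *Let $\mathcal Z\subseteq\mathcal D\subseteq\mathbb F_2^K$, where $\mathcal Z$ has density at least $2^{-\eta^2k}$. Let $\Phi:\mathcal D\to\mathbb F_2^K$ satisfy (1), with $S_i=\Phi(T_i)$, on all pairs and triples from $\mathcal D$. Then the expected distance from a uniform vector to $\mathcal Z$ is at most $\eta k$, and there is a map $\pi:K\to K$ such that*

(a) $|\Phi(T)+T\circ\pi|\le240\eta k$ *for every* $T\in\mathcal D$,

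(b) $|T\circ\pi|\le|T|+240\eta k$ *for every* $T\in\mathbb F_2^K$.

*Proof* Let $z,z'$ be independent uniform vectors, and let $z^*$ be a member of $\mathcal Z$ nearest to $z$. Put $t=\mathbb E|z+z^*|$. By the bounded differences inequality [16], the density of $\mathcal Z$ is at most $\exp(-2t^2/k)$. Hence $t\le\eta k$.

Put $\Psi(z)=\Phi(z^*)$. By (1),

$$\mathbb E|\Psi(z)+\Psi(z')+\Psi(z+z')|\le7\eta k.$$

The relative distance of a Boolean function from the nearest linear function is at most its probability of failing the linearity test [17]. Applying this to each coordinate of $\Psi$, we get a matrix $L$ over $\mathbb F_2$ with $\mathbb E|\Psi(z)+Lz|\le7\eta k$. Thus for every $T$,

$$\mathbb E|LT+\Psi(z)+\Psi(z+T)|\le14\eta k.$$

Also $\mathbb E|T+z^*+(z+T)^*|\le2\eta k$. Apply (1) to the triple $T,z^*,(z+T)^*$ and to the pair $z^*,(z+T)^*$. We obtain

$$|\Phi(T)+LT|\le20\eta k\quad(T\in\mathcal D),\qquad\big||LT|-|T|\big|\le20\eta k\quad(T\in\mathbb F_2^K).\tag{2}$$

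Suppose $L$ has $k_0$ zero rows and $k_2$ rows of weight at least two. Taking $T=K$ in (2) gives $k_0\le20\eta k$. Now let $T$ contain each position independently with probability $1/4$. A row of weight $w$ then evaluates to one with probability $(1-2^{-w})/2$. So

$$\frac{k-k_0}{4}+\frac{k_2}{8}\le\frac k4+20\eta k,$$

and $k_2\le200\eta k$. If row $y$ has weight one, let $\pi(y)$ be its nonzero position. Define $\pi$ arbitrarily elsewhere. Then $|LT+T\circ\pi|\le220\eta k$ for all $T$, and (2) gives (a) and (b). □

Next we force $\pi$ to move whole words. Let $\Omega$ be a sufficiently large finite set. Let $G=SL_2(\mathbb F_p)$, where $p$ is the least prime with $|G|\ge20\log|\Omega|$. Then $|G|=O(\log|\Omega|)$.

Let $h_1,h_2\in G$ be the two elementary matrices with off-diagonal entry one. By Selberg's theorem [18], there is an absolute constant $\lambda>0$ such that every $G'\subseteq G$ with $|G'|\le|G|/2$ has at least $\lambda|G'|$ pairs $(x,j)$ with $x\in G'$ and $xh_j\notin G'$. Put

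$$K=[m]\times G,\qquad\tau_j(i,x)=(i,xh_j)\quad(j=1,2).$$

Choose a code $\mathrm{Enc}:\Omega\to\mathbb F_2^G$ in which each codeword has distance at least $|G|/4$ from every left translate of every other codeword. One codeword excludes at most a fraction $|G|e^{-|G|/8}<1/|\Omega|$ of all vectors, so greedy search finds such a code in time $|\Omega|^{O(1)}$. For $\omega\in\Omega^m$, let $\mathrm{Enc}(\omega)\in\mathbb F_2^K$ be the concatenation of its $m$ codewords.

**Lemma 3** *In Lemma 2, suppose also that $z\circ\tau_j\in\mathcal D$ and $\Phi(z\circ\tau_j)=\Phi(z)\circ\tau_j$ for all $z\in\mathcal Z$ and $j=1,2$. Then there is a map $\rho:[m]\to[m]$ with the following property. Whenever both sides of*

$$\Phi(z+\mathrm{Enc}(\omega'))=\Phi(z)+\mathrm{Enc}(\omega)$$

*are defined and equal, we have $\omega_i=\omega'_{\rho(i)}$ for all but $C_0\eta m$ indices $i$. Here $C_0\ge1$ is an absolute constant.*

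*Proof* By Lemma 2(a), $|z\circ\tau_j\circ\pi+z\circ\pi\circ\tau_j|\le480\eta k$ for $z\in\mathcal Z$. For a uniform $z$, write $z=z^*+(z+z^*)$ and use Lemma 2(b). The expectation of the same weight is then at most $962\eta k$. This expectation is half the number of positions where $\tau_j\circ\pi$ and $\pi\circ\tau_j$ differ. So there are $O(\eta k)$ such positions.

If $\pi(i,x)=(i',x')$, give $(i,x)$ the color $(i',x'x^{-1})$. When $\tau_j$ and $\pi$ commute at $(i,x)$, the positions $(i,x)$ and $(i,xh_j)$ have the same color. Apply expansion to every color class of $\{i\}\times G$ except a largest one. It follows that all but $O(\eta k)$ positions have the most frequent color $(\rho(i),\gamma_i)$ of their block.

Thus $\pi$ differs in $O(\eta k)$ positions from the map $\pi'(i,x)=(\rho(i),\gamma_ix)$. By Lemma 2(a), the equation in the statement implies

$$|\mathrm{Enc}(\omega)+\mathrm{Enc}(\omega')\circ\pi'|=O(\eta k).$$

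Each $i$ with $\omega_i\ne\omega'_{\rho(i)}$ contributes at least $|G|/4$ to the left side, and $k=m|G|$. □

## 3 A test with long answers

We use three known results.

1. *Gap amplification* [19]; see [11, Theorem 6] for this form. There are integers $a_0,B\ge1$, a constant $\varepsilon>0$, and a polynomial-time reduction from a 3SAT formula $\varphi$ with $n$ clauses to a 3SAT formula $\psi$ with at most $n(\log n)^{a_0}$ clauses, for large $n$. Each variable of $\psi$ occurs in at most $B$ clauses. If $\varphi$ is satisfiable, so is $\psi$. Otherwise every assignment violates at least an $\varepsilon$ fraction of the clauses of $\psi$.
2. *Expander walks* [20]. On any vertex set one can construct in polynomial time a regular graph of constant degree in which a random walk with $t$ vertices avoids any given set of density at least $\theta$ with probability at most $(1-\theta/2)^t$.
3. *Low-degree testing* [21, Theorem 1.5]. There is a constant $0<\nu_0\le1$ such that the following holds for $\theta>(D/q)^{\nu_0}$. Suppose the best agreement of a function $\mathbb F_q^d\to\mathbb F_q$ with a polynomial of degree at most $D$ on a random line is at least $2\theta$ on average. Then the function agrees with some polynomial of total degree at most $D$ on at least a $\theta$ fraction of $\mathbb F_q^d$.

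Fix an integer $a\ge1$ and let $n$ be sufficiently large. By taking disjoint copies, assume that $\psi$ has $M$ clauses, where $n(\log n)^{a_0}\le M\le2n(\log n)^{a_0}$. Put

$$R=\lceil(\log n)^{1/10}\rceil,\quad q=2^R,\quad d=10(a_0+a+1),\quad D=dR,\quad m=\lceil3M/R^d\rceil,$$

$$\beta=\frac{\varepsilon}{16B},\qquad C_1=\lceil12/\varepsilon\rceil,\qquad s=\lceil3C_1R/\beta\rceil.$$

Then $m\ge\sqrt n$, $mR^d\le4M$ and $mR=O(n/(\log n)^a)$. Both $D$ and $s$ are $O(\log q)$.

Write $F=\mathbb F_q$ and fix $F_0\subseteq F$ of size $R$. Divide the variables of $\psi$ into $m$ *words* of at most $R^d$ variables, and name the variables in each word by points of $F_0^d$. Any set of at most $2\beta m$ words meets at most $2\beta mR^dB\le\varepsilon M/2$ clauses.

Let $\sigma$ be an expander walk on the clauses with $C_1mR$ vertices. There are $2^{O(mR)}$ walks, and a random one avoids a given set of at least $\varepsilon M/2$ clauses with probability at most $q^{-3m}$. Call a word *crowded* if more than $s$ of its variables occur in $\sigma$. At most $\beta m$ words are crowded.

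For each word $i$, choose distinct points $p_{i1},\ldots,p_{is}\in F_0^d$ by a fixed rule depending on $\sigma$. If the word is not crowded, these points must include all of its variables that occur in $\sigma$. A *claim* $e\in(\{0,1\}^s)^m$ gives the value $e_{ij}$ to $p_{ij}$. It is *satisfying* if it satisfies every clause of $\sigma$ that meets no crowded word.

Fix distinct $t_1,\ldots,t_s\in F$. Let $\Gamma_i^0:F\to F^d$ be the curve of degree less than $s$ with $\Gamma_i^0(t_j)=p_{ij}$. For independent uniform $\alpha_i,\alpha_i',\alpha_i''\in F^d$, define

$$\Gamma_i(t,u)=\Gamma_i^0(t)+(\alpha_i+t\alpha_i'+u\alpha_i'')\prod_{j=1}^s(t-t_j).$$

Put $\Xi=(F\setminus\{t_1,\ldots,t_s\})\times F$. For fixed $\sigma$, the values of $\Gamma_i$ at the points of $\Xi$ are uniform and pairwise independent. For each $t\notin\{t_1,\ldots,t_s\}$, the line $u\mapsto\Gamma_i(t,u)$ has independent uniform base point and direction.

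Let $Y$ consist of $\sigma$ and all the vectors $\alpha_i,\alpha_i',\alpha_i''$. For $\xi\in\Xi^m$, put $X_i=\Gamma_i(\xi_i)$ and $X=(X_1,\ldots,X_m)$.

Let $\mathcal P$ be the set of polynomials $P(t,u)$ of degree at most $D(s+1)$ in $t$ and at most $D$ in $u$ for which

$$\mathrm{bits}(P)=(P(t_1,0),\ldots,P(t_s,0))$$

lies in $\{0,1\}^s$. Since $\log|\mathcal P|=O(R^4)$, we have $|\mathcal P|\le m$.

Put $\nu=\nu_0/100$. Given lists $L(x)\subseteq F$ for $x\in F^d$, we say that $P$ *fits $L$ on $\Gamma_i$* if $P(t,u)\in L(\Gamma_i(t,u))$ for at least a $q^{-\nu}$ fraction of $(t,u)\in\Xi$.

**Lemma 4** *If $|L(x)|\le q^\nu$ for all $x$, then there is a set $\mathcal F$ of at most $q$ polynomials on $F^d$, depending only on $L$, with the following property. For every $\sigma$ and $i$, with probability at least $1-q^{-\nu}$ over $\Gamma_i$, each $P\in\mathcal P$ that fits $L$ on $\Gamma_i$ equals $f\circ\Gamma_i$ for some $f\in\mathcal F$.*

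*Proof* Put $g=q^\nu$. Let $\mathcal F$ consist of the polynomials $f$ of degree at most $D$ with $\Pr_x[f(x)\in L(x)]\ge g^{-6}$. If there are $j$ of them, inclusion–exclusion on their graphs gives $g\ge jg^{-6}-j^2D/q$. This fails for $j=\lceil2g^7\rceil$, so $|\mathcal F|\le2g^7$.

Call a line $u\mapsto x+uy$ *unexplained* if $y=0$, or if some polynomial in $u$ of degree at most $D$ lies in $L(x+uy)$ for at least $q/(2g)$ values of $u$ and is not the restriction of a member of $\mathcal F$. We claim that at most a $g^{-3}$ fraction of the lines are unexplained.

Suppose otherwise, and put $L_0(x)=L(x)\setminus\{f(x)\mid f\in\mathcal F\}$. At least a $g^{-3}/2$ fraction of the lines with $y\ne0$ are unexplained. On each of them, the polynomial from the definition lies in $L_0$ at $q/(2g)-|\mathcal F|D\ge q/(3g)$ or more points.

Define a random function by choosing its value at $x$ uniformly from $L_0(x)$, or using $x_1^{D+1}$ when $L_0(x)$ is empty. Its expected best agreement on a random line is at least $g^{-5}/6$. By low-degree testing, some outcome agrees with a polynomial $f$ of degree at most $D$ on at least a $g^{-5}/12$ fraction of the points. But $f$ agrees with $x_1^{D+1}$ on at most a $(D+1)/q$ fraction. Hence $\Pr_x[f(x)\in L_0(x)]\ge g^{-6}$. This puts $f$ in $\mathcal F$ and contradicts the definition of $L_0$.

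By the claim and Markov's inequality, with probability at least $1-1/g$, at most a $1/(4g)$ fraction of the $q-s$ lines $\Gamma_i(t,\cdot)$ are unexplained. Assume this, and let $P$ fit $L$. On at least a $1/(2g)$ fraction of these lines, $P$ lies in $L$ at $q/(2g)$ or more points. Therefore a single $f\in\mathcal F$ satisfies $P(t,\cdot)=f\circ\Gamma_i(t,\cdot)$ for at least $(q-s)/(8g^8)>D(s+1)$ values of $t$. So $P=f\circ\Gamma_i$. □

We write $H$ for entropy and $I$ for mutual information. For a random variable $Q$ with values in a finite set $\mathcal Q$, define its *deficiency* given $W$ by

$$\mathrm{def}(Q\mid W)=\log|\mathcal Q|-H(Q\mid W).$$

Deficiency is nonnegative, obeys the chain rule, and does not decrease under further conditioning. It does not increase when $Q$ is replaced by its image under a map whose fibers have equal size. If sets $\mathcal B_w\subseteq\mathcal Q$ have density at most $\theta$, then

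$$\Pr[Q\in\mathcal B_W]\le\frac{\mathrm{def}(Q\mid W)+1}{\log(1/\theta)}.\tag{3}$$

To see (3), reveal first whether $Q\in\mathcal B_W$ and then $Q$.

**Lemma 5** *There is a constant $0<\delta<1$ such that the following holds for unsatisfiable $\varphi$ and large $n$. Let $P_1,\ldots,P_m\in\mathcal P$ and a claim $e$ be functions of $Y$, and let $\Pi_1:(F^d)^m\to F^m$ be any function. For uniform $(Y,\xi)$, the event that $e$ is satisfying and*

$$(\Pi_1(X)_i,e_i)=(P_i(\xi_i),\mathrm{bits}(P_i))\quad\text{for all but at most }\delta m\text{ indices }i$$

*has probability less than $q^{-\delta m}$.*

*Proof* Suppose not, and condition on the event. Put $\Delta=\delta mR$, so that $\mathrm{def}(Y,\xi)\le\Delta$. The implied constants below do not depend on $\delta$. We take $n$ large enough that $m\le\Delta$.

Put $A_i=P_i(\xi_i)$. Since $A$ differs from $\Pi_1(X)$ in at most $\delta m$ places, $H(A\mid X)\le m+\Delta\le2\Delta$.

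*Step 1.* We show that

$$H(A_S\mid X_S)=O(\Delta)\quad\text{for every }S\subseteq[m].\tag{4}$$

Let $\xi'$ be a conditionally independent copy of $\xi$ given $(Y,\xi_S)$, and define $X',A'$ from it. Then $\mathrm{def}(\xi'_{S^c}\mid Y,\xi)\le\Delta$ and $\mathrm{def}(Y,\xi,\xi'_{S^c})\le2\Delta$. Let $J=\{i\notin S\mid\xi_i=\xi_i'\}$. Since $J$ has at most $m$ bits of entropy and $|\Xi|\ge q$, the first inequality gives $R\,\mathbb E|J|\le\Delta+m\le2\Delta$.

For fixed $(\sigma,\xi,\xi')$, the pair $(X,X'_{S^c\setminus J})$ is the image of the vectors $\alpha_i,\alpha_i',\alpha_i''$ under a surjective affine map. Hence

$$I(X;X'\mid X_S)\le\mathrm{def}(X,X'_{S^c})\le2\Delta+dR\,\mathbb E|J|=O(\Delta).$$

As $A_S=A'_S$ and $X_S=X'_S$, we get (4) from

$$H(A_S\mid X_S)\le H(A_S\mid X)+H(A_S'\mid X')+I(X;X'\mid X_S).$$

*Step 2.* We find a small set of words whose answers nearly determine the others. Put $W_S=(X_S,A_S)$ and $Q_i=(\alpha_i,\alpha_i',\alpha_i'',\xi_i)$. For $i\notin S$, define

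$$\Delta_1(S,i)=\mathrm{def}(Q_i\mid\sigma,W_S),\quad\Delta_2(S,i)=\mathrm{def}(\xi_i\mid Y,W_S),\quad\Delta_3(S,i)=H(A_i\mid X_i,W_S).$$

The variable $X_S$ is a function of $(\sigma,Q_S)$, and $W_S$ is a function of $(Y,\xi_S)$. Therefore

$$\sum_{i\notin S}\Delta_1(S,i)\le\mathrm{def}(Q_{S^c}\mid\sigma,Q_S)+H(A_S\mid X_S)=O(\Delta),\qquad\sum_{i\notin S}\Delta_2(S,i)\le\Delta.$$

By the chain rule,

$$\Delta_3(S,i)=H(A_{S\cup\{i\}}\mid X_{S\cup\{i\}})-H(A_S\mid X_S)+I(X_i;A_S\mid X_S).$$

The last term is at most $\mathrm{def}(X_i\mid\sigma,W_S)\le\Delta_1(S,i)$.

Order $[m]$ at random and choose $j$ uniformly from $\{0,\ldots,\lfloor\beta m/4\rfloor-1\}$. Let $S$ consist of the first $j$ indices, and let $i$ be the next one. On averaging over $j$, the entropy differences telescope, and (4) bounds their sum. Thus $\mathbb E[\Delta_1+\Delta_2+\Delta_3]=O(\delta R)$. Fix $S$ with $|S|\le\beta m/4$ for which this bound holds on average over $i\notin S$, and write $W=W_S$.

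*Step 3.* We decode assignments from $W$. For $i\notin S$, let $L_{i,w}(x)$ be the set of values that $A_i$ takes with probability at least $q^{-\nu}$ given $X_i=x$ and $W=w$. The list is empty if this condition has probability zero. Let $\mathcal F_{i,w}$ be the set given by Lemma 4. We have $P_i=f\circ\Gamma_i$ for some $f\in\mathcal F_{i,W}$, unless one of three cases occurs.

*Case 1* $A_i\notin L_{i,W}(X_i)$. By Markov's inequality, this has probability at most $\Delta_3(S,i)/(\nu R)$.

*Case 2* $A_i\in L_{i,W}(X_i)$, but $P_i$ does not fit $L_{i,W}$ on $\Gamma_i$. By (3), applied to $\xi_i$ given $(Y,W)$, this has probability at most $(\Delta_2(S,i)+1)/(\nu R)$.

*Case 3* The conclusion of Lemma 4 fails for $\Gamma_i$. By (3), applied to $Q_i$ given $(\sigma,W)$, this has probability at most $(\Delta_1(S,i)+1)/(\nu R)$.

The expected number of indices in these cases is $O(\delta m)$. For small $\delta$, there are at most $\beta m/4$ of them with probability at least $1/2$. When this happens, discard these indices, the set $S$, the crowded words, and the at most $\delta m$ exceptions in the statement. At most $2\beta m$ words are discarded. Each remaining word has a polynomial $f_i\in\mathcal F_{i,W}$ with $f_i(p_{ij})=e_{ij}$ for all $j$.

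In a remaining word $i$, set the variable named $p$ to one exactly when $f_i(p)=1$. Set all other variables to zero. This assignment violates at least $\varepsilon M/2$ clauses that meet no discarded word. Since $e$ is satisfying, $\sigma$ avoids all of them.

For fixed $W$, there are at most $(q+1)^m\le q^{2m}$ choices of the discarded words and the polynomials $f_i$. So with probability at least $1/2$, the walk $\sigma$ lies in a set that is determined by $W$ and has density at most $q^{-m}$.

On the other hand, $(\sigma,X_S)$ was uniform before conditioning. By (4),

$$\mathrm{def}(\sigma\mid W)\le\Delta+H(A_S\mid X_S)=O(\Delta).$$

Now (3) bounds the same probability by $O(\delta)$. This is a contradiction for small $\delta$. □

## 4 The verifier

Let $\delta$ be as in Lemma 5. Apply Sect. 2 with

$$\eta=\delta/C_0,\qquad\Omega=\Xi\times F\times\{0,1\}^s.$$

Then $mR\le k=O(mR)$. The proof consists of five tables $\Pi_1,\ldots,\Pi_5$. A malformed entry is read as a fixed legal value.

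> 1. Choose $Y$, $\xi\in\Xi^m$, $v,v',w\in\Sigma^K$ and $z\in\mathbb F_2^K$ independently and uniformly.
> 2. *First round.* Read four entries:
>    - $\Pi_1(X)\in F^m$;
>    - $\Pi_2(Y,\xi)=\xi'\in\Xi^m$;
>    - $\Pi_3(Y,v)$, consisting of $\tilde v\in\Sigma^K$, a claim $e$, and a sorted list $P_1',\ldots,P_m'\in\mathcal P$;
>    - $\Pi_4(Y,v')=\tilde v'\in\Sigma^K$.
> 3. Put $U=v+\tilde v'$ and $V=\tilde v+v'$. For $i\in[m]$, put
> $$\omega_i=(\xi_i,\Pi_1(X)_i,e_i),\qquad\omega_i'=(\xi_i',P_i'(\xi_i'),\mathrm{bits}(P_i')).$$
> 4. *Second round.* Let $\Pi$ be the restriction table $\Pi(T,u)=\Pi_5(Y,T,\bar u)$, where $\bar u$ equals $u$ on $T$ and $w$ elsewhere. Read $\Pi(T,U_T)$ and $\Pi(T^c,U_{T^c})$ for each of
> $$T=z,\quad z\circ\tau_1,\quad z\circ\tau_2,\quad z+\mathrm{Enc}(\omega').$$
> 5. Accept if and only if $e$ is satisfying and, for some $y$, the pair $(U,V)$ opens these four sets as
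> $$y,\quad y\circ\tau_1,\quad y\circ\tau_2,\quad y+\mathrm{Enc}(\omega).$$

**Algorithm 1:** A verifier for 3SAT

**Theorem 6** *For every integer $a\ge1$ there is $\kappa>0$ such that, for all large $n$, 3SAT with $n$ clauses has a verifier of scale $\ell$ and error at most $2^{-\kappa\ell}$, where $\sqrt n\le\ell=O(n/(\log n)^a)$. It makes four queries in a first round and eight in a second round. The proof consists of five tables, each with the same number $\Lambda\le2^\ell$ of entries. For every proof, each query is uniformly distributed over its table.*

*Proof* We analyze Algorithm 1.

*Size.* A sorted list is specified by its multiplicities, which take at most $m+|\mathcal P|\le2m$ bits in unary. So the random string, the addresses and the entries all have length $O(mR)$. The verifier runs in time polynomial in $n$.

*Completeness.* Fix a satisfying assignment of $\psi$. Let $f_i$ be a polynomial of degree at most $D$ that extends word $i$, with value zero at the unused points of $F_0^d$. Put $\Pi_1(X)=(f_i(X_i))_i$.

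For each $Y$, put $P_i=f_i\circ\Gamma_i$ and $e_i=\mathrm{bits}(P_i)$. Sort these polynomials, and choose a permutation $\rho$ with $P_i=P'_{\rho(i)}$. With $\pi(i,x)=(\rho(i),x)$, define

$$\xi'=\xi\circ\rho^{-1},\quad\tilde v=v\circ\pi,\quad\tilde v'=v'\circ\pi^{-1},\quad\Pi_5(Y,T,\bar u)=\big(T\circ\pi,(\bar u\circ\pi)_{T\circ\pi}\big).$$

Then $V=U\circ\pi$, so every $T$ is opened as $T\circ\pi$. The map $\pi$ commutes with $\tau_1$ and $\tau_2$, and $\mathrm{Enc}(\omega')\circ\pi=\mathrm{Enc}(\omega)$. Hence the verifier always accepts.

*Soundness.* Let $\varphi$ be unsatisfiable, and put $\theta=q^{-\eta^2m}$. Then $\theta\ge2^{-\eta^2k}\ge2^{-k}$ and $\theta\ge q^{-\delta m}$. Suppose some proof is accepted with probability at least $3\theta$.

The restriction table $\Pi$ depends only on $(Y,w)$, and $V$ is uniform given $(Y,w,v)$. So $V$ is bad in the sense of Lemma 1 with probability at most $\theta$.

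Call $(Y,v,v',w)$ *good* if $V$ is not bad and the verifier accepts with probability at least $\theta$ over $(\xi,z)$. With probability at least $\theta$, the tuple is good and the verifier accepts. Fix $v,v',w$ for which this remains true. Now $U$, $V$, $e$, $\Pi$ and the sorted list are functions of $Y$.

For a good $Y$, let $\mathcal D$ be the family of sets opened by $(U,V)$, and let $\Phi(T)$ be the set as which $T$ is opened. Let $\mathcal Z$ consist of those $z$ for which the verifier accepts with some $\xi$. It has density at least $\theta$. By Lemma 1 and the acceptance rule, the hypotheses of Lemmas 2 and 3 hold. We obtain a map $\rho$ that depends only on $Y$. Put $P_i=P'_{\rho(i)}$. For the other values of $Y$, define the $P_i$ arbitrarily.

Whenever $Y$ is good and the verifier accepts, $\omega_i=\omega'_{\rho(i)}$ for all but $\delta m$ indices. For these indices,

$$\xi_i=\xi'_{\rho(i)},\qquad\Pi_1(X)_i=P_i(\xi_i),\qquad e_i=\mathrm{bits}(P_i).$$

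So the event in Lemma 5 has probability at least $\theta\ge q^{-\delta m}$, a contradiction. The error is therefore less than $3\cdot2^{-\eta^2mR}$.

*Uniformity.* Each first-round address is uniform. The string $U$ is uniform given $(Y,v',w)$. Each of the eight sets in the second round is uniform given all random choices except $z$. So each second-round address is uniform as well.

To make the tables equally large, address each of them by the Cartesian product of the five address sets, and fill the unused components with fresh random values. Once these values are fixed, a new proof induces an old one, so the error bound is preserved. An honest proof ignores them. Taking $\ell$ to be a sufficiently large constant multiple of $mR$ completes the proof. □

## 5 Application

We turn the verifier into an instance of 12-GHS. Let $E$ consist of all triples (table, address, value). For each random string $\zeta$, let $\mathcal C_\zeta$ contain one member for each accepting run with that string, namely the set of at most twelve triples read in the run.

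The instance has length $N\le2^{14\ell}$ and can be constructed in time $2^{O(\ell)}$. If some $\mathcal C_\zeta$ is empty, then $\varphi$ is unsatisfiable, so we assume that none is empty. Let $opt$ be the size of a smallest solution.

**Lemma 7** *If $\varphi$ is satisfiable, then $opt\le5\Lambda$. Otherwise $opt\ge2^{\kappa\ell/44}\Lambda/32$.*

*Proof* In the first case, the entries of a proof that is always accepted form a solution.

For the second case, let $E'$ be a solution of size $g\Lambda$. It assigns a list of values to each address, and the average list size in each table is at most $g$. For each $\zeta$, fix an accepting run whose triples lie in $E'$. Form a random proof by choosing each entry independently and uniformly from its list, or arbitrarily if the list is empty. Put $g_1=16g$ and $g_2=2g_1^5$.

By uniformity, at most a quarter of the fixed runs meet a list longer than $g_1$ in the first round. For each other run, the random proof reproduces the first-round answers, and hence the second-round addresses, with probability at least $g_1^{-4}$.

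For every proof, the second round meets a list longer than $g_2$ with probability at most $8g/g_2=g_1^{-4}/4$. So at most another quarter of the fixed runs meet such a list. Each remaining run is reproduced in full with probability at least $g_1^{-4}g_2^{-8}$. Therefore

$$2^{-\kappa\ell}\ge\tfrac12g_1^{-4}g_2^{-8}=2^{-9}(16g)^{-44},$$

which gives the bound. □

The same construction applies to another problem:

> MAX-$r$-CSP: The input is a set of variables, a finite alphabet, and constraints on at most $r$ variables each, given by their allowed tuples. Find an assignment that satisfies as many constraints as possible.

**Theorem 8** *Assume (H). There is a constant $\kappa'>0$ such that neither 12-GHS nor Max-12-CSP has a polynomial-time approximation with performance ratio $N^{\kappa'}$, where $N$ is the input length. The same holds for minimum submodular cover with submodular cost when $f$ and $c$ are explicit coverage functions and every singleton costs at most twelve.*

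*Proof* Take an integer $a$ for which (H) holds. Apply Theorem 6 and put $\kappa'=\kappa/1000$. For large $n$,

$$N^{\kappa'}\le2^{14\kappa\ell/1000}<2^{\kappa\ell/44}/160.$$

By Lemma 7, an $N^{\kappa'}$-approximation for 12-GHS would decide $\varphi$ in time $2^{O(\ell)}=2^{O(n/(\log n)^a)}$, contrary to (H). The statement on submodular cover follows from the equivalent formulation in Sect. 1.

For Max-12-CSP, let the variables be the entries of the proof. For each $\zeta$ and each member of $\mathcal C_\zeta$, add the constraint that all entries in this member have the listed values. A proof determines a single run for each $\zeta$. So it satisfies exactly one constraint for $\zeta$ if the verifier accepts, and none otherwise. The optimum thus equals the number of random strings when $\varphi$ is satisfiable, and is at most $2^{-\kappa\ell}$ times that number otherwise. This instance also has length at most $2^{14\ell}$, and the same argument applies. □

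## 6 Conclusion

We have constructed a twelve-query adaptive verifier for 3SAT whose error is polynomially small in both the proof length and the alphabet size, at proof length $2^{O(n/(\log n)^a)}$ for any fixed $a$. Under (H), it shows that a polynomial performance ratio is unavoidable for minimum submodular cover with submodular cost, even for coverage functions in which every singleton has bounded cost.

This falls short of the sliding scale conjecture in two ways. The verifier is adaptive, so our Max-CSP instances are not fully satisfiable. The proof is also far from polynomial length: a permutation of $m$ words carries only $\log m$ bits per word, and our construction saves only a fixed power of that factor. We do not obtain Theorem 8 from $\mathrm P\ne\mathrm{NP}$ or from the Almost-Exponential Time Hypothesis.
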